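# ENERGY DEFECT AND SHARP ERROR ESTIMATES FOR THE POLYGONAL APPROXIMATION OF DIRICHLET CONTROL PROBLEMS ON CONVEX DOMAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Dirichlet control problem with $L^2$ control cost and box constraints, governed by a semilinear elliptic equation in a bounded convex plane domain $\Omega$, together with the same problem posed in inscribed polygons $\Omega_h$. For a boundary $\Gamma$ of class $C^2$, Casas and Sokolowski proved weak convergence of the optimal controls in $H^{1/2}(\Gamma)$ and, under a second order condition, an error of order $h$ in $L^2(\Gamma)$. We determine how far these results extend. First, whenever the optimal states converge in $L^2$, their squared $H^1$ error tends to $\frac12\int_\Gamma(\bar u^2-u_0^2)\,d\kappa$. Here $\bar u$ is the optimal control, $u_0$ is the admissible value closest to zero, and $\kappa$ is the curvature measure of $\Gamma$. As a consequence, the convergence is strong for all data if and only if $\kappa$ is carried by a set of logarithmic capacity zero, which is never the case for a $C^2$ boundary. Second, under the second order condition, the $L^2$ error of the controls is $o((h/|\log h|)^{1/2})$ on every convex domain. Examples with $C^1$ boundary and equally spaced nodes show that no better rate holds for all convex domains.

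**Key words.** Dirichlet control, convex domains, polygonal approximation, error estimates, lower bounds, curvature measure, logarithmic capacity

**AMS subject classifications.** 49J20, 35J61, 30C45

## 1. Introduction.

This paper deals with the effect of a change of domain on a Dirichlet control problem (DP). The state equation is semilinear and elliptic, the control satisfies $\alpha\le u\le\beta$, and its cost is measured in $L^2(\Gamma)$, where $\Gamma$ is the boundary of a bounded convex set $\Omega\subset\mathbb R^2$. Replacing $\Omega$ by an inscribed polygon $\Omega_h$ of mesh size $h$ gives a second infinite dimensional problem $(\mathrm{DP}_h)$.

For $\Gamma$ of class $C^2$, Casas and Sokolowski [7] proved that the solutions $\bar u_h$ of $(\mathrm{DP}_h)$, transported to $\Gamma$, have subsequences converging weakly in $H^{1/2}(\Gamma)$ to solutions $\bar u$ of (DP). Under a second order sufficient condition they obtained the order $h$ for the controls in $L^2(\Gamma)$ and for the states in $H^{1/2}(\Omega_h)$. Their analysis suggests two questions. The optimal states $\bar y_h$ are bounded in $H^1$; do they converge in that norm? And what remains of the error estimate if $\Omega$ is merely convex?

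In section 5 we answer the first question. For every bounded convex domain and every sequence of inscribed polygons along which the optimal states converge in $L^2$ to an optimal state $\bar y$, we prove that

$$\lim_{h\to0}\int_{\Omega_h}|\nabla(\bar y_h-\bar y)|^2\,dx=\frac12\int_\Gamma(\bar u^2-u_0^2)\,d\kappa,\qquad u_0=\operatorname{Proj}_{[\alpha,\beta]}(0), \tag{1.1}$$

where $\kappa$ is the curvature measure of $\Gamma$. The limit does not depend on the placement of the nodes. No second order condition and no assumption on the active set are needed. In the setting of [7], the controls therefore converge strongly in $H^{1/2}(\Gamma)$ only in the degenerate case where $\bar u=u_0$ at all points of positive curvature. Among all convex domains, strong convergence holds for all data exactly when $\kappa$ is carried by a set of logarithmic capacity zero.

The second question is answered in sections 6 and 7. Under the second order condition, the $L^2$ error of the controls is $o(\omega(h))$ on every convex domain, where

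$$\omega(h)=\big(h/|\log h|\big)^{1/2}.$$

This cannot be improved. Given any $\varepsilon(h)\to0$, we construct a convex $C^1$ domain, smooth except at one point, on which the error for a linear-quadratic problem with equally spaced nodes is not $O(\varepsilon(h)\omega(h))$.

The closest earlier lower bound is due to Casas, Günther, and Mateos [4]. They showed by an example that the order $h$ of [7] is optimal in $L^2(\Gamma)$, although finite elements can reach the order $h^{3/2}$ on suitable meshes [8]. It is also known that the optimal control takes the value $u_0$ at every vertex of a convex polygon; see [1, 5]. This prevents uniform convergence, but it does not decide convergence in $H^{1/2}(\Gamma)$, a norm which does not control point values.

Formula (1.1) is related to the Babuška plate paradox [2, 3]. For smooth $\Gamma$ and $\psi\in H^2\cap H_0^1$, the integral of $|\Delta\psi|^2-|\nabla^2\psi|^2$ equals $\int_\Gamma(\partial_\nu\psi)^2d\kappa$, whereas it vanishes on polygons. This is known to obstruct strong convergence in $H^2$. Here we have to compute the energy of the harmonic extension of a truncated normal derivative, and we do so without any smoothness of $\Gamma$. The tool is the classical representation of conformal maps onto convex domains. To our knowledge, (1.1), the capacity criterion, and the rate $\omega(h)$ are new.

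The paper is organized as follows. Sections 2 and 3 introduce (DP) and $(\mathrm{DP}_h)$ and prove weak convergence on arbitrary convex domains. Section 4 studies the conformal parametrizations of $\Gamma$ and $\Gamma_h$. Formula (1.1) and its consequences are proved in section 5, the error estimate in section 6, and its optimality in section 7.

## 2. Dirichlet control problem.

We study the problem

$$(\mathrm{DP})\quad\begin{cases}\min J(u)=\displaystyle\int_\Omega L(x,y_u(x))\,dx+\frac N2\int_\Gamma u^2\,d\sigma,\\ u\in L^\infty(\Gamma),\quad\alpha\le u\le\beta\ \text{ a.e. on }\Gamma,\end{cases}$$

where $y_u$ solves, in the transposition sense,

$$-\Delta y+a(x,y)=0\ \text{ in }\Omega,\qquad y=u\ \text{ on }\Gamma. \tag{2.1}$$

The hypotheses are those of [7], except that $\Gamma$ need not be smooth.

(D1) $\Omega\subset\mathbb R^2$ is open, bounded, and convex, $N>0$, and $-\infty<\alpha<\beta<+\infty$.

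(D2) $L$ and $a$ are measurable in $x$ and of class $C^2$ in $y$, with $L(\cdot,0)\in L^1(\Omega)$, $a(\cdot,0)\in L^\infty(\Omega)$, and $a_y\ge0$. For $y$ in any bounded interval, $L_y,L_{yy},a_y,a_{yy}$ are bounded and Lipschitz in $y$, uniformly in $x$.

We choose the origin so that $B(0,2r_0)\subset\Omega\subset B(0,R_0)$. Let $\mathcal O$ be the family of convex open sets $O$ with $B(0,r_0)\subset O\subset\Omega$. These sets are uniformly bi-Lipschitz images of a disk, so the usual trace inequalities hold uniformly on $\mathcal O$. The constants in (2.2)–(2.4) are also independent of $O\in\mathcal O$.

Let $G_Of\in H_0^1(O)$ solve $-\Delta\psi=f$, and put $G=G_\Omega$. Then

$$\|G_Of\|_{H^2(O)}\le C\|f\|_{L^2(O)},\qquad\|\nabla G_Of\|_{L^\infty(O)}\le C\|f\|_{L^4(O)}. \tag{2.2}$$

The first estimate is in [10, Chapter 3]. The second follows from the bound $C/|x-x'|$ for the gradient of the Green function of a convex domain [9].

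If $f\ge0$, then $\partial_\nu G_Of=-|\nabla G_Of|$ on $\partial O$. Hence, for general $f\in L^2(O)$,

$$\partial_\nu G_Of\ \text{ is the trace of }\ W=|\nabla G_Of^-|-|\nabla G_Of^+|,\qquad\|W\|_{H^1(O)}\le C\|f\|_{L^2(O)}. \tag{2.3}$$

In particular, this normal derivative belongs to $L^4(\partial O)$. By transposition, if $0\le c\le M$, $-\Delta e+ce=r$ in $O$, and $e=d$ on $\partial O$, then

$$\|e\|_{L^2(O)}\le C_M\big(\|r\|_{L^2(O)}+\|d\|_{L^{4/3}(\partial O)}\big). \tag{2.4}$$

The harmonic extension $\mathcal H$ is defined by $\int_\Omega f\,\mathcal Hu\,dx=-\int_\Gamma u\,\partial_\nu Gf\,d\sigma$. By (2.3), it is compact from $L^2(\Gamma)$ to $L^2(\Omega)$. Equation (2.1) means $y+Ga(\cdot,y)=\mathcal Hu$, and it has a unique bounded solution in any convex domain; see [6] and [7, Theorem 7.1].

As in [6], the implicit function theorem in $L^\infty(\Omega)$ shows that $J$ is of class $C^2$ on $L^\infty(\Gamma)$, with

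$$J'(u)v=\int_\Gamma(Nu-\partial_\nu\varphi_u)v\,d\sigma,$$

$$J''(u)v^2=\int_\Omega[L_{yy}(x,y_u)-\varphi_ua_{yy}(x,y_u)]z_{u,v}^2\,dx+N\int_\Gamma v^2d\sigma. \tag{2.5}$$

Here $z_{u,v}+G(a_y(\cdot,y_u)z_{u,v})=\mathcal Hv$, and the adjoint state is determined by

$$\varphi_u=Gf_u,\qquad f_u=L_y(\cdot,y_u)-a_y(\cdot,y_u)\varphi_u.$$

By the maximum principle, $y_u$, $\varphi_u$, and $f_u$ are bounded in $L^\infty(\Omega)$ uniformly for feasible $u$. From (2.4) we get, for feasible $u$ and $v$,

$$\|y_u-y_v\|_{L^2(\Omega)}+\|f_u-f_v\|_{L^2(\Omega)}\le C\|u-v\|_{L^2(\Gamma)}. \tag{2.6}$$

Problem (DP) has a global solution by the direct method. We write $\Pi=\operatorname{Proj}_{[\alpha,\beta]}$ and $u_0=\Pi(0)$. Every local minimum $\bar u$, with associated functions $\bar y,\bar\varphi,\bar f$, satisfies

$$\bar u=\Pi\big(N^{-1}\partial_\nu G\bar f\big). \tag{2.7}$$

Together with (2.3), this gives $\bar u\in H^{1/2}(\Gamma)$ and $\bar y\in H^1(\Omega)$.

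The second order sufficient condition, which is used only in section 6, is

$$J''(\bar u)v^2>0\qquad\forall v\in C_{\bar u}\setminus\{0\}. \tag{2.8}$$

The cone $C_{\bar u}$ consists of those $v\in L^2(\Gamma)$ such that $J'(\bar u)v=0$, $v\ge0$ where $\bar u=\alpha$, and $v\le0$ where $\bar u=\beta$.

All our examples use the data

$$a=0,\qquad L(x,y)=\tfrac12(y-1)^2,\qquad[\alpha,\beta]=[-\tfrac12,\tfrac12]. \tag{2.9}$$

For these data the solution is unique, (2.8) holds, and $-\frac32\le\bar f=\bar y-1\le-\frac12$.

## 3. Control problem $(\mathrm{DP}_h)$.

The curvature measure $\kappa$ assigns to each open arc of $\Gamma$ the angle through which the tangent turns along that arc. Its total mass is $2\pi$. If $\Gamma$ is of class $C^2$, then $d\kappa$ is the curvature times $d\sigma$.

We divide $\Gamma$ by finitely many nodes into open arcs $\Gamma^j$, denote by $h$ their greatest length, and set $\kappa_j=\kappa(\Gamma^j)$. Let $\Omega_h$ be the interior of the convex hull of the nodes. Its boundary is $\Gamma_h$, with unit tangent $\tau_h$ and outward normal $\nu_h$. We write $E_j$ for the chord of $\Gamma^j$ and $S_j$ for the region between $E_j$ and $\Gamma^j$. We consider an arbitrary sequence of such polygons with $h\to0$, and we take $h$ so small that $\Omega_h\in\mathcal O$. Constants never depend on $h$.

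Problem $(\mathrm{DP}_h)$ is obtained by replacing $\Omega,\Gamma$ by $\Omega_h,\Gamma_h$ in (DP). The corresponding objects carry the index $h$, and $f_{h,u}$ is extended by zero to $\Omega$. Section 2 applies to $(\mathrm{DP}_h)$ with uniform constants.

The normal projection used in [7] need not be defined when $\Gamma$ has corners. We use the radial projection $g_h:\Gamma_h\to\Gamma$, extended to $\Omega_h$ by $g_h(tx)=tg_h(x)$. These maps are uniformly bi-Lipschitz.

**LEMMA 3.1.** *Almost everywhere on $E_j$ we have*

$$|\nu\circ g_h-\nu_h|\le2\kappa_j,\qquad|g_h(x)-x|\le Ch\kappa_j. \tag{3.1}$$

*Moreover, $|\Omega\setminus\Omega_h|\le Ch^2$, and every $w\in H^1(\Omega)$ satisfies*

$$\|w\circ g_h-w\|_{L^2(\Gamma_h)}^2\le Ch\sum_j\kappa_j\int_{S_j}|\nabla w|^2dx, \tag{3.2}$$

$$\|w\circ g_h-w\|_{L^{4/3}(\Gamma_h)}\le Ch^{3/4}\|\nabla w\|_{L^2(\Omega)}. \tag{3.3}$$

*Proof.* On $E_j$, the vector $\tau_h$ is the normalized mean of the unit tangents of $\Gamma^j$, any two of which differ by at most $\kappa_j$. This gives the first inequality in (3.1). It follows that $\Gamma^j$ lies within distance $2h\kappa_j$ of the line containing $E_j$. Since $x\cdot\nu_h\ge r_0$, we obtain the second inequality. The area estimate follows from $\sum_j\kappa_j\le2\pi$.

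Integrating $\nabla w$ along the segments $[x,g_h(x)]$ and using the Cauchy–Schwarz inequality gives (3.2). The same integration gives

$$\|w\circ g_h-w\|_{L^1(\Gamma_h)}\le C\int_{\Omega\setminus\Omega_h}|\nabla w|\,dx\le Ch\|\nabla w\|_{L^2(\Omega)}.$$

Interpolation between the two estimates proves (3.3). ∎

By (3.1), $g_h$ tends uniformly to the identity. Its differential in $\Omega_h$ tends to the identity in measure, and its arc length Jacobian on $\Gamma_h$ tends to $1$ in measure.

**LEMMA 3.2.** *If $v$ is feasible for* (DP) *and $\|v\|_{H^{1/2}(\Gamma)}\le M$, then*

$$\|y_v-y_{h,v\circ g_h}\|_{L^2(\Omega_h)}+\|f_v-f_{h,v\circ g_h}\|_{L^2(\Omega)}\le C_Mh^{3/4}. \tag{3.4}$$

*Proof.* We have $\|y_v\|_{H^1(\Omega)}\le C_M$. The difference of the states solves a homogeneous linear equation in $\Omega_h$ with boundary value $y_v-y_v\circ g_h$, so (2.4) and (3.3) apply. The difference of the adjoint states then solves a linear equation with right-hand side $O(h^{3/4})$ in $L^2(\Omega_h)$ and boundary value $\varphi_v-\varphi_v\circ g_h$. The same two inequalities apply again. The set $\Omega\setminus\Omega_h$ contributes $O(h)$ to the second norm. ∎

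From now on $\bar u_h$ is a local minimum of $(\mathrm{DP}_h)$, with associated functions $\bar y_h,\bar\varphi_h,\bar f_h$, and

$$u_h=\bar u_h\circ g_h^{-1}.$$

Our convergence hypothesis does not involve the choice of $g_h$:

$$\bar u\text{ is a local minimum of (DP)}\quad\text{and}\quad\|\bar y_h-\bar y\|_{L^2(\Omega_h)}\to0. \tag{3.5}$$

For $C^2$ domains it holds for the convergent sequences of [7, Theorems 8.6 and 8.7].

**THEOREM 3.3.** *The sequence $\{u_h\}$ is bounded in $H^{1/2}(\Gamma)$.*

(i) *If the $\bar u_h$ are global solutions, then every weak limit point $\bar u$ of $\{u_h\}$ is a global solution of* (DP), *and* (3.5) *holds along the corresponding subsequence.*

(ii) *If* (3.5) *holds, then $u_h\to\bar u$ weakly in $H^{1/2}(\Gamma)$ and strongly in $H^s(\Gamma)$ for $0\le s<1/2$, and $\bar f_h\to\bar f$ in $L^4(\Omega)$.*

*Proof.* The boundedness follows from (2.3) and (2.7) in $\Omega_h$. If a subsequence converges weakly to $u$, then it converges in $L^2(\Gamma)$. By (2.6) and (3.4), we then have $\|\bar y_h-y_u\|_{L^2(\Omega_h)}\to0$ and $\bar f_h\to f_u$ in $L^2(\Omega)$. Under (3.5) this forces $u=\bar u$. Compact embedding and the uniform bound for $\bar f_h$ give (ii).

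By Lemma 3.2 and the convergence of the Jacobians, $J_h(v_h\circ g_h)-J(v_h)\to0$ for feasible $v_h$ bounded in $H^{1/2}(\Gamma)$. In case (i) we deduce

$$J(\bar u)=\lim J_h(\bar u_h)\le\lim J_h(v\circ g_h)=J(v)$$

for every feasible $v\in H^{1/2}(\Gamma)$. These controls are $L^2$-dense in the feasible set, which proves (i). ∎

## 4. Conformal parametrization of the boundary.

Let $\mathbb D$ be the unit disk and $\mathbb T$ its boundary, with arc length $d\theta$. Let $F:\mathbb D\to\Omega$ be conformal, with $F(0)=0$ and $F'(0)>0$.

We use the following classical facts; see [11, Chapters 2, 3, 5, and 6]. The map $F$ extends to a Hölder continuous homeomorphism of the closures. On the boundary it preserves null sets in both directions, and $d\sigma=|F'|\,d\theta$. If $\mu$ is the measure on $\mathbb T$ given by $\mu(A)=\kappa(F(A))$, then

$$\log F'(z)=\log F'(0)-\frac1\pi\int_{\mathbb T}\log(1-z\bar\zeta)\,d\mu(\zeta). \tag{4.1}$$

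Conversely, for any positive measure $\mu$ of mass $2\pi$, (4.1) defines a conformal map onto a convex domain. For polygons, (4.1) is the Schwarz–Christoffel formula.

At every point of $\overline{\mathbb D}$ we define

$$p(z)=\frac1{F'(0)}\exp\Big(\frac1\pi\int_{\mathbb T}\log|z-\zeta|\,d\mu(\zeta)\Big). \tag{4.2}$$

This function is upper semicontinuous, equals $1/|F'|$ in $\mathbb D$, and satisfies $0\le p\le p_*:=4/r_0$. Since $\Omega$ is convex, $F^{-1}$ is Lipschitz with constant $p_*$.

The function $V=-\log p$ is harmonic in $\mathbb D$. With $P(z,\zeta)=(1-|z|^2)/(2\pi|z-\zeta|^2)$ and $r=|z|$, differentiation of (4.1) gives

$$1+r\partial_rV=\int_{\mathbb T}P(z,\zeta)\,d\mu(\zeta),\qquad|\nabla V(z)|\le\frac1\pi\int_{\mathbb T}\frac{d\mu(\zeta)}{|z-\zeta|}. \tag{4.3}$$

We define $F_h,\mu_h,p_h,V_h$ in the same way for $\Omega_h$. By the Carathéodory kernel theorem [11, Chapter 1], $F_h\to F$ and $F_h^{-1}\to F^{-1}$ locally uniformly. Hence $p_h\to p$ locally uniformly in $\mathbb D$, together with all derivatives. Since $\mu_h$ is a finite sum of atoms,

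$$p_h=0\quad\mu_h\text{-a.e.} \tag{4.4}$$

**LEMMA 4.1.** *Let $\ell(t)=\log(2e/t)$. Then*

$$\int_{\mathbb D}p|\nabla V|^2\le C,\qquad(1-|z|)^2p(z)|\nabla V(z)|^2\le\frac C{\ell(1-|z|)^2}. \tag{4.5}$$

*In particular, $p\in H^1(\mathbb D)$. For $\chi\in C^1(\overline{\mathbb D})$ and every integer $k\ge1$,*

$$k\int_{\mathbb D}\chi p^k|\nabla V|^2+\frac1k\int_{\mathbb D}\nabla\chi\cdot\nabla(p^k)=\int_{\mathbb T}\chi p^k\,d\theta-\int_{\mathbb T}\chi p^k\,d\mu. \tag{4.6}$$

*The same statements hold for $p_h,V_h,\mu_h$, with the same constants.*

*Proof.* First, $p$ has the nontangential limit $p(\zeta)$ at every $\zeta\in\mathbb T$. If $p(\zeta)=0$, this follows from upper semicontinuity. Otherwise it follows from dominated convergence in (4.2), because $|z-\eta|\ge c|\zeta-\eta|$ for $\eta\in\mathbb T$ and $z$ in a nontangential region at $\zeta$.

We integrate $\operatorname{div}(\chi p^k\nabla V)$ over $r\mathbb D$ and use (4.3). The left-hand side of (4.6), taken over $r\mathbb D$, equals

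$$\int_0^{2\pi}(\chi p^k)(re^{i\theta})\,d\theta-\int_{\mathbb T}\int_0^{2\pi}(\chi p^k)(re^{i\theta})P(re^{i\theta},\zeta)\,d\theta\,d\mu(\zeta).$$

The choice $\chi=1$, $k=1$ gives the first bound in (4.5). Outside $|e^{i\theta}-\zeta|\le K(1-r)$ the Poisson kernel has mass $O(1/K)$. Therefore the inner integral tends to $(\chi p^k)(\zeta)$ for every $\zeta$ as $r\to1$. Bounded convergence gives (4.6).

Finally, let $\delta=1-|z|$ and $U=\pi^{-1}\int\ell(|z-\zeta|)\,d\mu(\zeta)\ge0$. The function $t\ell(t)$ increases on $(0,2]$, so $\delta/|z-\zeta|\le\ell(|z-\zeta|)/\ell(\delta)$. By (4.3), $\delta|\nabla V|\le U/\ell(\delta)$. Since $p\le Ce^{-U}$ and $U^2e^{-U}$ is bounded, the second bound follows. ∎

By (4.4), the last term of (4.6) is absent for polygons. The next lemma shows that it reappears as concentrated energy.

**LEMMA 4.2.** *We have $p_h\rightharpoonup p$ in $H^1(\mathbb D)$. For every $b\in C(\overline{\mathbb D}\times[0,p_*])$,*

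$$\lim_{h\to0}\int_{\mathbb D}b(z,p_h)|\nabla p_h|^2=\int_{\mathbb D}b(z,p)|\nabla p|^2+\int_{\mathbb T}\int_0^{p(\zeta)}b(\zeta,s)\,s\,ds\,d\mu(\zeta). \tag{4.7}$$

*Proof.* By (4.5) and the local convergence, $p_h^k\rightharpoonup p^k$ in $H^1(\mathbb D)$ for each $k$. The traces, which agree a.e. with the radial limits, converge in $L^2(\mathbb T)$. Comparing (4.6) for $p_h$ and $p$ and using (4.4), we get

$$\lim_{h\to0}\int_{\mathbb D}\chi p_h^k|\nabla V_h|^2=\int_{\mathbb D}\chi p^k|\nabla V|^2+\frac1k\int_{\mathbb T}\chi p^k\,d\mu.$$

For $k\ge2$ this is (4.7) with $b(z,s)=\chi(z)s^{k-2}$. Such functions span a dense subspace of $C(\overline{\mathbb D}\times[0,p_*])$, and all terms in (4.7) are bounded by $C\|b\|_\infty$. ∎

Since $\kappa$ may be singular, we need values of normal derivatives at every point of $\Gamma$. For a function $v$ on $\mathbb T$, let $\mathcal E(v)$ be the Dirichlet integral of its harmonic extension. It is given by the Douglas formula

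$$\mathcal E(v)=\frac1{2\pi}\int_{\mathbb T}\int_{\mathbb T}\frac{|v(\zeta)-v(\eta)|^2}{|\zeta-\eta|^2}\,|d\zeta|\,|d\eta|. \tag{4.8}$$

We set $\|v\|_X=\sup_{\mathbb T}|v|+\mathcal E(v)^{1/2}$, where the supremum is taken over all points.

**LEMMA 4.3.** *For $f\in L^4(\Omega)$, the integral*

$$w[f](\zeta)=-\int_\Omega p(\zeta)P(F^{-1}(x),\zeta)f(x)\,dx \tag{4.9}$$

*exists for every $\zeta\in\mathbb T$. It equals $(\partial_\nu Gf)\circ F$ a.e., and $\|w[f]\|_X\le C\|f\|_{L^4(\Omega)}$. The same holds, uniformly in $h$, for the analogous functions $w_h[f]$ associated with $\Omega_h$. Moreover, there is $\gamma>0$, depending on $\Omega$, such that for $f\in L^\infty(\Omega)$*

$$|w[f]|\le C\|f\|_{L^\infty(\Omega)}\,p^\gamma\quad\text{on }\mathbb T. \tag{4.10}$$

*Proof.* Suppose first that $f$ has compact support, and let $\psi=Gf$. Near $\mathbb T$, the function $\psi\circ F$ is harmonic with zero boundary values, so it is smooth up to $\mathbb T$. Green's formula in the disk gives $w[f]=p\,\partial_r(\psi\circ F)$ on $\mathbb T$. Taking radial limits in $p|\nabla(\psi\circ F)|=|\nabla\psi|\circ F$ and using (2.2), we obtain $|w[f](\zeta)|\le C\|f\|_{L^4(\Omega)}$ for every $\zeta$. By duality, the kernel in (4.9) is bounded in $L^{4/3}(\Omega)$, uniformly in $\zeta$. This proves existence and the supremum bound for all $f$.

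The kernel is the Poisson kernel of $\Omega$ with respect to $d\sigma$. The definition of $\mathcal H$ therefore gives $w[f]=(\partial_\nu Gf)\circ F$ a.e. Composition with $F$ preserves Dirichlet integrals. It is bounded in $L^2$, both in the interior and on the boundary, so by density it commutes with traces. Hence (2.3) gives $\mathcal E(w[f])\le C\|f\|_{L^2(\Omega)}^2$. These arguments apply equally to $\Omega_h$.

Let $\gamma_0\le1$ be a Hölder exponent of $F$. The image under $F$ of $\{1-|z|<\delta\}$ has area at most $C\delta^{\gamma_0}$. Outside this image the kernel is at most $p(\zeta)/(\pi\delta)$. Thus

$$|w[f](\zeta)|\le C\|f\|_{L^\infty(\Omega)}\big(\delta^{\gamma_0/4}+p(\zeta)/\delta\big).$$

If $p(\zeta)>0$, we take $\delta=(p(\zeta)/p_*)^{1/2}$ and obtain (4.10) with $\gamma=\gamma_0/8$. If $p(\zeta)=0$, then $w[f](\zeta)=0$. ∎

In what follows $\partial_\nu\bar\varphi$ is defined everywhere on $\Gamma$ by (4.9), and $\bar u$ is defined everywhere by (2.7). If $\Gamma$ is of class $C^2$, then $p$ is continuous and these are the usual continuous representatives.

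## 5. Convergence analysis in the energy norm.

The goal of this section is the following theorem.

**THEOREM 5.1.** *Assume* (D1), (D2), *and* (3.5). *Then*

$$\lim_{h\to0}\|\bar y_h-\bar y\|_{H^1(\Omega_h)}^2=\mathcal D(\bar u):=\frac12\int_\Gamma(\bar u^2-u_0^2)\,d\kappa. \tag{5.1}$$

The integrand is nonnegative and vanishes only where $\bar u=u_0$. Two lemmas precede the proof. The first shows that the concentrated energy in (4.7) is retained by harmonic extension.

**LEMMA 5.2.** *Let $B\in C^2(\overline{\mathbb D}\times[0,p_*])$, $v_h=B(\cdot,p_h)$, and $v=B(\cdot,p)$. Then*

$$\lim_{h\to0}\mathcal E\big((v_h-v)|_{\mathbb T}\big)=\int_{\mathbb T}\int_0^{p(\zeta)}|\partial_sB(\zeta,s)|^2s\,ds\,d\mu(\zeta). \tag{5.2}$$

*Proof.* We have $v_h\rightharpoonup v$ in $H^1(\mathbb D)$ and

$$|\nabla v_h|^2=|\nabla_zB|^2+2\partial_sB\,\nabla_zB\cdot\nabla p_h+|\partial_sB|^2|\nabla p_h|^2,$$

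where the derivatives of $B$ are evaluated at $(z,p_h)$. The integrals of the first two terms converge to those for $v$, and (4.7) applies to the third. Consequently $\|\nabla(v_h-v)\|_{L^2(\mathbb D)}^2$ tends to the right-hand side of (5.2).

It remains to show that the component of $v_h-v$ in $H_0^1(\mathbb D)$ tends to zero, that is, that $\Delta(v_h-v)\to0$ in $H^{-1}(\mathbb D)$. By Hardy's inequality, it suffices to prove

$$\|(1-|z|)\Delta(v_h-v)\|_{L^2(\mathbb D)}\to0. \tag{5.3}$$

Since $\nabla p_h=-p_h\nabla V_h$ and $\Delta p_h=p_h|\nabla V_h|^2$, we have $|\Delta v_h|\le C(1+p_h|\nabla V_h|^2)$. The two bounds in (4.5) give

$$\int_{1-|z|<\delta}(1-|z|)^2|\Delta v_h|^2\le C\delta^3+\frac C{\ell(\delta)^2}\int_{\mathbb D}p_h|\nabla V_h|^2\le\frac C{\ell(\delta)^2}.$$

The same estimate holds for $v$. On $|z|\le1-\delta$ we have $\Delta v_h\to\Delta v$ uniformly. Letting first $h\to0$ and then $\delta\to0$ proves (5.3). ∎

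**LEMMA 5.3.** *Let $f_h\to f$ in $L^4(\Omega)$, $w_h=w_h[f_h|_{\Omega_h}]$, and $w=w[f]$. If $\Phi\in C^2(\mathbb R)$ or $\Phi=\Pi$, then $\Phi(w_h)\rightharpoonup\Phi(w)$ in $H^{1/2}(\mathbb T)$ and*

$$\lim_{h\to0}\mathcal E\big(\Phi(w_h)-\Phi(w)\big)=\int_{\mathbb T}\int_0^{w(\zeta)}\Phi'(t)^2\,t\,dt\,d\mu(\zeta). \tag{5.4}$$

*Proof.* The proof has three steps.

*Step 1. Approximation of $w_h$.* Given $\varepsilon>0$, take $\tilde f\in C_c^\infty(\Omega)$ with $\|f-\tilde f\|_{L^4(\Omega)}\le\varepsilon$. By (4.9), $w[\tilde f]=pq$ and $w_h[\tilde f]=p_hq_h$, where $q$ is smooth and $q_h\to q$ in $C^1(\mathbb T)$. The functions $p_h|_{\mathbb T}$ are bounded in $X$, so Lemma 4.3 yields

$$\|w-pq\|_X+\limsup_{h\to0}\|w_h-p_hq\|_X\le C\varepsilon. \tag{5.5}$$

It follows that $w_h\to w$ in $L^2(\mathbb T)$. Since $\{w_h\}$ is bounded in $X$, the asserted weak convergence follows from (4.8).

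*Step 2. $\Phi\in C^2(\mathbb R)$.* We extend $q$ smoothly to $\overline{\mathbb D}$ and apply Lemma 5.2 to $B(z,s)=\Phi(q(z)s)$. The substitution $t=qs$ gives (5.4) with $p_hq,pq$ in place of $w_h,w$.

The map $v\mapsto\Phi(v)$ is Lipschitz on bounded subsets of $X$. To see this, apply the identity

$$\nabla(\Phi(W_1)-\Phi(W_2))=\Phi'(W_1)\nabla(W_1-W_2)+(\Phi'(W_1)-\Phi'(W_2))\nabla W_2$$

to harmonic extensions. Also, the right-hand side of (5.4) is continuous under uniform convergence of $w$. We can thus let $\varepsilon\to0$ in (5.5), which proves (5.4).

*Step 3. $\Phi=\Pi$.* Let $I_\varepsilon$ be the $\varepsilon$-neighborhood of $\{\alpha,\beta\}$, and let $\Phi_\varepsilon$ be a mollification of $\Pi$ with $|\Pi'-\Phi_\varepsilon'|\le1_{I_\varepsilon}$. Choose a smooth $\Psi_\varepsilon$ with $1_{I_\varepsilon}\le\Psi_\varepsilon'\le1_{I_{2\varepsilon}}$. The increments of $\Pi-\Phi_\varepsilon$ are dominated by those of $\Psi_\varepsilon$. Hence (4.8) gives

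$$\mathcal E\big((\Pi-\Phi_\varepsilon)(v)\big)\le\mathcal E(\Psi_\varepsilon(v))\quad\text{for }v=w_h\text{ and }v=w.$$

By Step 2 and weak convergence,

$$\lim_{h\to0}\mathcal E(\Psi_\varepsilon(w_h))=\mathcal E(\Psi_\varepsilon(w))+O(\varepsilon).$$

Since $|\Psi_\varepsilon(s)-\Psi_\varepsilon(t)|\le\min\{|s-t|,8\varepsilon\}$, dominated convergence in (4.8) shows that $\mathcal E(\Psi_\varepsilon(w))\to0$ as $\varepsilon\to0$. Therefore (5.4) passes from $\Phi_\varepsilon$ to $\Pi$. ∎

*Proof of Theorem* 5.1. By Theorem 3.3, Lemma 5.3 applies to $f_h=\bar f_h/N$ and $f=\bar f/N$. By (2.7), $\Pi(w_h)=\bar u_h\circ F_h$ and $\Pi(w)=\bar u\circ F$. Moreover,

$$\int_0^w\Pi'(t)^2t\,dt=\int_0^w\Pi'(t)\Pi(t)\,dt=\tfrac12\big(\Pi(w)^2-u_0^2\big).$$

Let $Y_h$ and $Y$ be the harmonic extensions of $\bar u_h$ and $\bar u$ to $\Omega_h$ and $\Omega$. From (5.4), weak convergence, and conformal invariance we get

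$$\int_{\Omega_h}|\nabla Y_h|^2dx\to\int_\Omega|\nabla Y|^2dx+\mathcal D(\bar u).$$

The harmonic functions $Y_h\circ F_h$ converge locally uniformly to $Y\circ F$. Hence $1_{\Omega_h}\nabla Y_h\to\nabla Y$ locally uniformly in $\Omega$, and so weakly in $L^2(\Omega)$. Expanding the square, we find that $\|\nabla(Y_h-Y)\|_{L^2(\Omega_h)}^2\to\mathcal D(\bar u)$.

Finally, $\bar y_h-Y_h=-G_ha(\cdot,\bar y_h)$, extended by zero, converges strongly in $H_0^1(\Omega)$ to $\bar y-Y$. Indeed, the right-hand sides converge in $L^2$, and $G_hf$ is the Ritz projection of $Gf$ onto $H_0^1(\Omega_h)$, a space which contains any given element of $C_c^\infty(\Omega)$ for small $h$. Together with (3.5), this proves (5.1). ∎

The obstruction cannot be removed by another identification of $\Gamma_h$ with $\Gamma$. The next result covers, in particular, the normal projection of [7].

**COROLLARY 5.4.** *Under the assumptions of Theorem* 5.1, *let $\tilde g_h:\Gamma_h\to\Gamma$ be uniformly bi-Lipschitz bijections with $\sup_{\Gamma_h}|\tilde g_h(x)-x|\to0$. Then there is $c>0$ such that*

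$$\liminf_{h\to0}\|\bar u_h\circ\tilde g_h^{-1}-\bar u\|_{H^{1/2}(\Gamma)}^2\ge c\,\mathcal D(\bar u).$$

*Conversely, if $\mathcal D(\bar u)=0$, then $u_h\to\bar u$ strongly in $H^{1/2}(\Gamma)$.*

*Proof.* We extend $\tilde g_h$ by homogeneity to uniformly bi-Lipschitz maps $\Omega_h\to\Omega$ and put $d_h=\bar u_h\circ\tilde g_h^{-1}-\bar u$. Let $\chi$ be a smooth cutoff function which equals $1$ near $\Gamma$ and vanishes at distance greater than $\delta$ from $\Gamma$. For small $h$, the function

$$\chi\,(\bar y\circ\tilde g_h-\bar y)+(\mathcal Hd_h)\circ\tilde g_h$$

has the same trace on $\Gamma_h$ as $\bar y_h-\bar y$. Both $\Delta(\bar y_h-\bar y)$ and $\bar y\circ\tilde g_h-\bar y$ tend to zero in $L^2(\Omega_h)$. The Dirichlet principle gives

$$\|\nabla(\bar y_h-\bar y)\|_{L^2(\Omega_h)}\le C\|d_h\|_{H^{1/2}(\Gamma)}+C\|\nabla\bar y\|_{L^2(\{\operatorname{dist}(\cdot,\Gamma)<2\delta\})}+o(1),$$

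with $C$ independent of $\delta$. We let $h\to0$ and then $\delta\to0$.

If $\mathcal D(\bar u)=0$, then $(\bar y_h-\bar y)\circ g_h^{-1}\to0$ in $H^1(\Omega)$. Also, $\bar y\circ g_h^{-1}\to\bar y$ in $H^1(\Omega)$, by the properties of $g_h$ and the density of smooth functions. Taking traces completes the proof. ∎

*Example* 5.5. Let $\Omega$ be the unit disk, with the data (2.9) and $N=1$. The optimality system is solved by $\bar u=\bar y=1/3$ and $\bar\varphi=(|x|^2-1)/6$. The optimal state is constant, and yet

$$\int_{\Omega_h}|\nabla\bar y_h|^2dx\to\frac\pi9$$

for every sequence of inscribed polygons with $h\to0$.

We now identify the domains on which no defect occurs. A Borel set is called polar if it has logarithmic capacity zero.

**THEOREM 5.6.** *Let $\Omega\subset\mathbb R^2$ be open, bounded, and convex.*

(i) *If $\kappa$ is carried by a polar set, then for all data satisfying* (D1), (D2) *and all sequences satisfying* (3.5),

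$$\|\bar y_h-\bar y\|_{H^1(\Omega_h)}\to0\quad\text{and}\quad\|u_h-\bar u\|_{H^{1/2}(\Gamma)}\to0.$$

(ii) *Otherwise, for the data* (2.9) *and any $N>0$, both convergences fail for every sequence of inscribed polygons with $h\to0$.*

*Proof.* We use three facts from [12, sections 3.2, 3.5, and 5.3]. The set where a logarithmic potential is infinite is polar. A measure of finite logarithmic energy vanishes on polar sets. Hölder maps send compact polar sets to polar sets. By the last fact, $F$ and $F^{-1}$ preserve polar sets, so we may work with $\mu$.

The set $\{p=0\}$ is polar by (4.2). The restriction of $\mu$ to $\{p\ge1/n\}$ has finite energy for every $n$, so it vanishes on polar sets. Hence $\mu$ is carried by a polar set if and only if $p=0$ holds $\mu$-a.e.

In that case (4.9) and (2.7) give $\bar u=u_0$ $\kappa$-a.e., and so $\mathcal D(\bar u)=0$.

For the data (2.9) we have $\bar f\le-1/2$, and (4.9) gives

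$$(\partial_\nu\bar\varphi)\circ F\ge c\,p\quad\text{on }\mathbb T \tag{5.6}$$

with $c>0$. Thus $\bar u\circ F>0=u_0$ wherever $p>0$, and $\mathcal D(\bar u)>0$ in case (ii). Since the solution is unique, (3.5) holds for the whole sequence. Both assertions now follow from Theorem 5.1 and Corollary 5.4. ∎

## 6. Error estimates for problems $(\mathrm{DP}_h)$.

In this section we estimate the error in $L^2(\Gamma)$, again with no smoothness assumption on $\Gamma$.

**THEOREM 6.1.** *Assume* (D1), (D2), (3.5), *and the second order condition* (2.8). *Then*

$$\|\bar u-\bar u_h\circ g_h^{-1}\|_{L^2(\Gamma)}+\|\bar y-\bar y_h\|_{L^2(\Omega_h)}=o\big((h/|\log h|)^{1/2}\big). \tag{6.1}$$

We first compare the operators

$$Tf=\partial_\nu Gf,\qquad T_hf=\big(\partial_{\nu_h}G_h(f|_{\Omega_h})\big)\circ g_h^{-1},$$

which are uniformly bounded from $L^2(\Omega)$ to $L^2(\Gamma)$. The splitting below follows [7, section 8], but we need it in both directions.

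**LEMMA 6.2.** *Let $f\in L^2(\Omega)$, $\psi=Gf$, and $\delta_h=|\nu\circ g_h-\nu_h|$. Denoting by $\|\cdot\|$ the norm of $L^2(\Gamma_h)$, we have*

$$\|(T_h-T)f\|_{L^2(\Gamma)}\le C\big(\|\nabla\psi\circ g_h-\nabla\psi\|+\|\delta_h\,\nabla\psi\circ g_h\|\big)\le Ch^{1/4}\|f\|_{L^2(\Omega)}, \tag{6.2}$$

$$\|(\nabla\psi\circ g_h)\cdot\tau_h\|\le C\big(\|(T_h-T)f\|_{L^2(\Gamma)}+\|\nabla\psi\circ g_h-\nabla\psi\|+\|\delta_h^2\,\nabla\psi\circ g_h\|\big). \tag{6.3}$$

*Proof.* The function $e=G_hf-\psi\in H^2(\Omega_h)$ is harmonic. It satisfies the Rellich identity

$$\int_{\Gamma_h}(x\cdot\nu_h)\big(|\partial_{\tau_h}e|^2-|\partial_{\nu_h}e|^2\big)\,d\sigma=2\int_{\Gamma_h}(x\cdot\tau_h)\,\partial_{\tau_h}e\,\partial_{\nu_h}e\,d\sigma.$$

Since $x\cdot\nu_h\ge r_0$ and $|x|\le R_0$, the norms $\|\partial_{\nu_h}e\|$ and $\|\partial_{\tau_h}e\|=\|\nabla\psi\cdot\tau_h\|$ are uniformly comparable. As $\nabla\psi$ is normal on $\Gamma$, we have

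$$\big((T_h-T)f\big)\circ g_h=\partial_{\nu_h}e+(\nabla\psi-\nabla\psi\circ g_h)\cdot\nu_h-\tfrac12\delta_h^2\,(\partial_\nu\psi)\circ g_h$$

and $|(\nabla\psi\circ g_h)\cdot\tau_h|\le\delta_h|\nabla\psi\circ g_h|$. This proves (6.3) and the first inequality in (6.2). The second follows from (3.2), from $\|\nabla\psi\|_{L^4(\Gamma)}\le C\|f\|_{L^2(\Omega)}$, and from $\int_{\Gamma_h}\delta_h^4\,d\sigma\le Ch\sum_j\kappa_j^4\le Ch$. ∎

The logarithmic gain comes from the next lemma.

**LEMMA 6.3.** *For every fixed $f\in L^\infty(\Omega)$, we have $\|(T_h-T)f\|_{L^2(\Gamma)}=o(\omega(h))$.*

*Proof.* We estimate the two middle terms of (6.2), starting from a weighted bound for the Hessian.

*Step 1.* For $\xi\in\Gamma$, let $\chi_\xi(x)=\log(2R_0/|x-\xi|)$. We claim that

$$\sup_{\xi\in\Gamma}\int_\Omega\chi_\xi|\nabla^2\psi|^2dx\le C\|f\|_{L^\infty(\Omega)}^2. \tag{6.4}$$

Suppose first that $f$ is smooth and $\psi=G_Of$, where $O\in\mathcal O$ is smooth and $\overline O\subset\Omega$. The field $\Delta\psi\nabla\psi-\nabla^2\psi\nabla\psi$ has divergence $|\Delta\psi|^2-|\nabla^2\psi|^2$. Its normal component on $\partial O$ is the curvature times $(\partial_\nu\psi)^2$, which is nonnegative; see [10, section 3.1]. The function $\chi_\xi$ is positive and harmonic near $\overline O$. Two integrations by parts give

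$$\int_O\chi_\xi|\nabla^2\psi|^2\le\int_O\chi_\xi f^2-\int_Of\,\nabla\chi_\xi\cdot\nabla\psi-\frac12\int_{\partial O}|\nabla\psi|^2\partial_\nu\chi_\xi\,d\sigma.$$

The integrals of $\chi_\xi$ and $|\nabla\chi_\xi|$ are uniformly bounded. The integral $\int_{\partial O}|\partial_\nu\chi_\xi|\,d\sigma$ is the total variation of $\arg(x-\xi)$ along $\partial O$, and by convexity it is at most $2\pi$. By (2.2), the right-hand side is therefore at most $C\|f\|_\infty^2$.

Now we exhaust $\Omega$ by such sets and mollify $f$. The solutions converge to $Gf$ in $H_0^1(\Omega)$, and lower semicontinuity on compact subsets gives (6.4).

*Step 2.* If $\xi\in\Gamma^j$ and $x\in S_j$, then $|x-\xi|\le h$. Hence

$$\log(2R_0/h)\sum_j\kappa_j\int_{S_j}|\nabla^2\psi|^2dx\le\int_{\Omega\setminus\Omega_h}\Big(\int_\Gamma\chi_\xi(x)\,d\kappa(\xi)\Big)|\nabla^2\psi(x)|^2dx.$$

By (6.4), the last integrand belongs to $L^1(\Omega)$, so the right-hand side tends to zero. From (3.2) we obtain $\|\nabla\psi\circ g_h-\nabla\psi\|=o(\omega(h))$.

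*Step 3.* For $\zeta\in\mathbb T$, put

$$I_h(\zeta)=\{\eta\in\mathbb T:|\eta-\zeta|\le p_*h\},\qquad k_h(\zeta)=\mu(I_h(\zeta)),\qquad M_h(\zeta)=\sup_{I_h(\zeta)}p.$$

If $F(\zeta)\in\Gamma^j$, then $F^{-1}(\Gamma^j)\subset I_h(\zeta)$. Thus (3.1) and (4.10) give

$$\|\delta_h\,\nabla\psi\circ g_h\|^2\le Ch\sum_j\kappa_j^2\sup_{F^{-1}(\Gamma^j)}p^{2\gamma}\le Ch\int_{\mathbb T}k_hM_h^{2\gamma}\,d\mu.$$

By (4.2), $M_h\le p_*(p_*h)^{k_h/\pi}\le Ch^{k_h/\pi}$. Since $te^{-\gamma t/\pi}$ is bounded for $t\ge0$, it follows that

$$|\log h|\,k_hM_h^{2\gamma}\le CM_h^\gamma\le C.$$

The left-hand side tends to zero at every $\zeta$. Indeed, if $p(\zeta)=0$, then $M_h(\zeta)\to0$ by upper semicontinuity. If $p(\zeta)>0$, then $\log|\zeta-\cdot|$ is $\mu$-integrable, and so $|\log h|\,k_h(\zeta)\to0$. Dominated convergence gives $\|\delta_h\,\nabla\psi\circ g_h\|=o(\omega(h))$. ∎

*Proof of Theorem* 6.1. Let $\lambda_h=\|u_h-\bar u\|_{L^2(\Gamma)}$, which tends to zero by Theorem 3.3. The optimality condition for $(\mathrm{DP}_h)$ can be written as

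$$u_h=\Pi\big(N^{-1}(Tf_{u_h}+e_h)\big), \tag{6.5}$$

where

$$e_h=T_h(\bar f_h-f_{u_h})+(T_h-T)(f_{u_h}-\bar f)+(T_h-T)\bar f.$$

From (3.4), (6.2), (2.6), and Lemma 6.3 we get

$$\|e_h\|_{L^2(\Gamma)}\le Ch^{3/4}+Ch^{1/4}\lambda_h+o(\omega(h)).$$

It is therefore enough to show that $\lambda_h\le C\|e_h\|_{L^2(\Gamma)}$ for small $h$. We use the contradiction argument of [7, Lemma 9.2].

Suppose that, along a subsequence, $\lambda_h>0$ and $\|e_h\|_{L^2(\Gamma)}/\lambda_h\to0$. We may assume that $v_h=(u_h-\bar u)/\lambda_h\rightharpoonup v$ in $L^2(\Gamma)$. By (6.5) and the mean value theorem, there are $\hat u_h$ between $\bar u$ and $u_h$ such that

$$J'(\bar u)v_h+\lambda_hJ''(\hat u_h)v_h^2=J'(u_h)v_h\le\|e_h\|_{L^2(\Gamma)}.$$

The first term is nonnegative and $J''(\hat u_h)v_h^2$ is bounded. Hence $J'(\bar u)v=0$ and $\limsup J''(\hat u_h)v_h^2\le0$. The sign conditions pass to the weak limit, so $v\in C_{\bar u}$.

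The compactness of $\mathcal H$ and $G$ gives $z_{\hat u_h,v_h}\to z_{\bar u,v}$ in $L^2(\Omega)$. The coefficients in (2.5) converge boundedly in measure. Therefore

$$\lim J''(\hat u_h)v_h^2=J''(\bar u)v^2+N\big(1-\|v\|_{L^2(\Gamma)}^2\big).$$

By (2.8), this is positive whether or not $v=0$, a contradiction. This proves the estimate for the controls. The estimate for the states follows from (2.6) and (3.4). ∎

## 7. Optimality of the error estimate.

Finally we show that the $o(\cdot)$ in (6.1) cannot be quantified. The construction concentrates curvature on about $|\log h|$ separated arcs of length about $h$, for a sparse sequence of values of $h$. The lower bound concerns this sequence and equally spaced nodes; it makes no claim about nodes adapted to the curvature.

**THEOREM 7.1.** *Let $\varepsilon:(0,1)\to(0,\infty)$ satisfy $\varepsilon(h)\to0$ as $h\to0$. There is a bounded convex domain $\Omega$ with the following properties.*

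(i) *The boundary $\Gamma$ is of class $C^1$. Outside one point it is of class $C^\infty$, with curvature bounded below by a positive constant.*

(ii) *There is a sequence of inscribed polygons, with nodes equally spaced in arc length and $h\to0$, along which the solutions for the data* (2.9) *and any sufficiently large fixed $N$ satisfy*

$$\frac{\|\bar u-\bar u_h\circ g_h^{-1}\|_{L^2(\Gamma)}}{\varepsilon(h)\,(h/|\log h|)^{1/2}}\to+\infty.$$

*Proof.* The proof is divided into four steps.

*Step 1. The domain.* Let $m_1=1/10$. Given $m_k$, choose an integer $n_k\ge1/m_k$ so large that

$$\varepsilon(h)\le m_k/k\quad\text{for all }h\le e^{-n_k/2}, \tag{7.1}$$

and set

$$t_k=e^{-n_k},\qquad\vartheta_k=m_k/n_k,\qquad m_{k+1}=t_k^2.$$

Then $n_k\ge2^k$, $\sum_km_k<1$, and

$$\vartheta_k\ge n_k^{-2},\qquad m_k\vartheta_k\ge n_k^{-3},\qquad\sum_{l<k}\frac{m_l}{t_l}\le n_k,\qquad\sum_{l>k}l\,m_l\le Ct_k. \tag{7.2}$$

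Fix $b\in C_c^\infty(0,1)$ with $b\ge0$ and $\int b=1$. For $|\theta|\le\pi$ define

$$\rho_k(\theta)=\frac{\vartheta_k}{t_k}\sum_{l=0}^{n_k-1}b\Big(\frac{\theta-2^{-k}(1+l/n_k)}{t_k}\Big).$$

This function consists of $n_k$ bumps in $(2^{-k},2^{1-k})$, each of mass $\vartheta_k$. They are disjoint, since their spacing is $2^{-k}/n_k>2t_k$.

Let $\rho_0=1-\frac1{2\pi}\sum_km_k>0$ and $d\mu=\sum_{k\ge0}\rho_k\,d\theta$, a measure of mass $2\pi$. We define $F$ by (4.1), with $F(0)=0$ and $F'(0)=1$, and we put $\Omega=F(\mathbb D)$. The constant density $\rho_0$ does not contribute to (4.1), so

$$\log F'=\sum_{k\ge1}\Lambda_k,\qquad\Lambda_k(z)=-\frac1\pi\int_{-\pi}^{\pi}\log(1-ze^{-i\theta})\rho_k(\theta)\,d\theta.$$

We claim that

$$|\Lambda_k|\le Ckm_k,\qquad|\Lambda_k'|\le Cm_k/t_k\qquad\text{on }\overline{\mathbb D}. \tag{7.3}$$

For the first bound we use $|\log(1-ze^{-i\theta})|\le C+\log^+(1/d)$, where $d$ is the angular distance between $\theta$ and $\arg z$. The two bumps closest to $\arg z$ contribute at most $C\vartheta_k\log(1/t_k)=Cm_k$. For $l\ge3$, the $l$th closest bump is at distance at least $cl2^{-k}/n_k$. These bumps together contribute at most

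$$C\vartheta_k\sum_{l\le n_k}\big(k+\log(n_k/l)\big)\le Ckm_k.$$

For the second bound, the coefficient of $z^{l-1}$ in $\Lambda_k'$ has modulus at most $m_k|\hat b(lt_k)|/\pi$, and $\sum_{l\ge1}|\hat b(lt_k)|\le C/t_k$.

By (7.3), $\log F'$ is continuous on $\overline{\mathbb D}$. Hence $F$ is bi-Lipschitz and $\Omega$ is a bounded convex $C^1$ domain. Away from $\theta=0$ the density of $\mu$ is smooth. Thus $\Gamma\setminus\{F(1)\}$ is smooth, with curvature $\sum_{k\ge0}\rho_k/|F'|\ge c>0$. This proves (i).

*Step 2. The polygons.* Let $A=\max_{\overline{\mathbb D}}|F'|$. For large $k$, we divide $\Gamma$ into equal arcs of length $h=h_k\in[At_k,2At_k]$. All constants below are independent of $k$. By (7.2), $\rho_0+\dots+\rho_k\le C\vartheta_k/t_k$, and the remaining densities have total mass at most $Ct_k$. Each $F^{-1}(\Gamma^j)$ has length at most $Ct_k$, so

$$\max_j\kappa_j\le C\vartheta_k. \tag{7.4}$$

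Consider the interval of length $t_k$ carrying one bump of $\rho_k$. Its image under $F$ meets at most two arcs $\Gamma^j$. On its intersection with one of them, the tangent angle increases by at least $\vartheta_k/2$ and has Lipschitz constant at most $C\vartheta_k/h$. Therefore, on a set of length at least $ch$, this angle differs from the angle of the chord $E_j$ by at least $\vartheta_k/8$.

By (3.1) and (7.4) the difference of the angles is small, so $|(\nu\circ g_h)\cdot\tau_h|\ge c\vartheta_k$ on the corresponding part of $E_j$. The $n_k$ bumps give disjoint sets. Since $p\ge1/A$, (5.6) shows that $\partial_\nu\bar\varphi\ge c>0$. We conclude that

$$\|(\nabla\bar\varphi\circ g_h)\cdot\tau_h\|_{L^2(\Gamma_h)}^2\ge c\,n_kh\vartheta_k^2=c\,hm_k\vartheta_k. \tag{7.5}$$

*Step 3. The remainders in* (6.3). The function $\bar\varphi\circ F$ vanishes on $\mathbb T$ and has bounded Laplacian. Its gradient is thus Hölder continuous with exponent $1/2$ on $\overline{\mathbb D}$. In terms of the complex derivative $\partial$,

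$$(\partial\bar\varphi)\circ F=\exp\Big(-\sum_l\Lambda_l\Big)\,\partial(\bar\varphi\circ F).$$

For $x\in E_j$, (3.1) gives $|F^{-1}(g_h(x))-F^{-1}(x)|\le Ch\kappa_j$. We use the second bound in (7.3) for $l\le k$ and the first for $l>k$. With (7.2), this yields

$$\begin{aligned}|\nabla\bar\varphi(g_h(x))-\nabla\bar\varphi(x)|&\le C\Big((h\kappa_j)^{1/2}+h\kappa_j\sum_{l\le k}\frac{m_l}{t_l}+\sum_{l>k}l\,m_l\Big)\\&\le C\big((h\kappa_j)^{1/2}+m_k\kappa_j+h\big).\end{aligned}$$

Using (7.4) and $\sum_j\kappa_j\le2\pi$, we obtain

$$\|\nabla\bar\varphi\circ g_h-\nabla\bar\varphi\|_{L^2(\Gamma_h)}^2+\|\delta_h^2\,\nabla\bar\varphi\circ g_h\|_{L^2(\Gamma_h)}^2\le Ch\big(h+m_k^2\vartheta_k+\vartheta_k^3\big).$$

This is $o(hm_k\vartheta_k)$, because $m_k\to0$, $\vartheta_k\le m_k$, $h\le Ce^{-n_k}$, and $m_k\vartheta_k\ge n_k^{-3}$. Since $|\log h|/n_k\to1$, (6.3) and (7.5) give, for large $k$,

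$$\|(T_h-T)\bar f\|_{L^2(\Gamma)}\ge c\,(hm_k\vartheta_k)^{1/2}\ge c\,m_k\,\omega(h). \tag{7.6}$$

*Step 4. The controls.* We have $|\bar f|,|\bar f_h|\le3/2$ for every $N$. By (2.2), we can take $N$ so large that $|T\bar f|$ and $|T_h\bar f_h|$ are less than $N/2$. The projections in the optimality conditions can then be omitted, and

$$(T_h-T)\bar f=N(u_h-\bar u)-T_h(\bar f_h-\bar f).$$

From (2.6) and (3.4) it follows that

$$\|(T_h-T)\bar f\|_{L^2(\Gamma)}\le C\|u_h-\bar u\|_{L^2(\Gamma)}+Ch^{3/4}.$$

By (7.2), $h^{3/4}=o(m_k\omega(h))$. Hence (7.6) and (7.1) give, for $h=h_k$ and all large $k$,

$$\|u_h-\bar u\|_{L^2(\Gamma)}\ge c\,m_k\,\omega(h)\ge c\,k\,\varepsilon(h)\,\omega(h).$$

This proves (ii). ∎
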